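\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[total={5.8in, 7.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\eps{\epsilon}
\def\d{\mathrm{d}}
\def\bd{\mathbf{d}}
\def\hJ{\widehat{J}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

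\title{The Speed of Synchronization in a\\ Kuramoto Mean Field Game on the Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Populations of rational oscillators, one at each site of $\Z^d$, play the discounted Kuramoto mean field game through a symmetric kernel of finite range. Since the players anticipate, a local disturbance of incoherence need not travel at a finite speed. For interaction parameters $\kappa$ above the synchronization threshold, we prove that it does so in all Nash equilibria if and only if $\kappa<\kappa_*=(\beta+\sigma^2)^2/2$, where $\beta$ is the discount rate and $\sigma$ the noise level. In this range, every equilibrium that starts uniform outside a finite set stays exponentially close to incoherence outside $(1+\eps)t\cW$, for an explicit convex body $\cW$. This body is exact: if the initial laws are symmetric about a common phase and favor it, all equilibria with that symmetry synchronize inside $(1-\eps)t\cW$. The speed diverges at $\kappa_*$. Beyond it, in every symmetric equilibrium that keeps favoring the phase, a single site synchronizes the whole lattice uniformly in space. We also find all speeds of the traveling fronts in this symmetric class. The main tool is a weighted energy inequality for the optimal response to an arbitrary field.
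\end{abstract}

\section{Introduction}

In the Kuramoto model \cite{Kur}, oscillators follow a prescribed rule that pulls their phases together, and they synchronize once the pull is strong enough. Yin, Mehta, Meyn and Shanbhag \cite{YMMS} replaced the rule by an objective, which turns the model into a mean field game in the sense of \cite{HMC,LL}. Carmona, Cormier and Soner \cite{CCS} analyzed the discounted version, in which a representative oscillator with phase $\d X_t=\alpha_t\,\d t+\sigma\,\d B_t$ minimizes
\begin{equation}
\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\,c(X_t,\mu_t)+\tfrac12\alpha_t^2\Big]\d t,
\qquad
c(x,\mu):=\int 2\sin^2\Big(\frac{x-x'}2\Big)\mu(\d x'),
\end{equation}
and $\mu_t$ is the phase distribution of the population. They showed that synchronized stationary equilibria exist when $\kappa$ exceeds
$$
\kappa_c:=\beta\sigma^2+\sigma^4/2,
$$
and that the uniform, or incoherent, distribution is locally stable below this value.

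This transition is now well understood. Cesaroni and Cirant \cite{CC} treated large $\kappa$ for the ergodic cost, proving uniqueness of the synchronized state and its local stability among even solutions. Munoz \cite{Mu} settled the concavity conjecture of \cite{CCS}, so the synchronized state is unique up to rotations for all $\kappa>\kappa_c$. H\"ofer \cite{Ho} found a Lyapunov functional. It shows that all limit points of an equilibrium are stationary, and that all equilibria become incoherent when $\kappa<\kappa_c$.

In these works every oscillator interacts equally with all others, so order can only appear everywhere at the same time. When interactions are local, self organization starts somewhere and has to spread. For the classical model, Gronwall's inequality bounds the speed of this process at every coupling strength. No such argument is available for the game. A player who expects her neighbors to synchronize moves before they do, and her other neighbors anticipate this in turn. Moreover, equilibria are not known to be unique. So it is not clear that synchronization by rational players has a speed at all.

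To study this question, we place a population at each site $y\in\Z^d$ and replace $c(x,\mu_t)$ in \eqref{eq:cost} by the local average $\sum_jJ(j)\,c(x,\mu_t^{y+j})$. Initially, the populations outside a finite set, the \emph{seed}, are incoherent. We show that the answer changes at a second critical value,
\begin{equation}
\label{eq:kstar}
\kappa_*:=\tfrac12(\beta+\sigma^2)^2=\kappa_c+\beta^2/2 .
\end{equation}
For $\kappa_c<\kappa<\kappa_*$, the speed in the direction of a unit vector $\omega$ is
\begin{equation}
\label{eq:speed}
c_*(\omega):=\min_{p>0,\ \kappa\hJ(p\omega)\le\kappa_*}\
\frac{\beta-\sqrt{2\big(\kappa_*-\kappa\hJ(p\omega)\big)}}{2p},
\qquad
\hJ(q):=\sum_jJ(j)\,e^{q\cdot j}.
\end{equation}
Theorem~\ref{th:upper} proves that no equilibrium, from any seed, spreads faster. Theorem~\ref{th:lower} proves that all even equilibria spread exactly this fast when the seed is even and favors the phase zero. The speed diverges at $\kappa_*$, and Theorem~\ref{th:instant} shows that there is no finite bound for $\kappa\ge\kappa_*$. For $\kappa>\kappa_*$, in the even equilibria that favor the phase zero, an arbitrarily weak seed produces order on the whole lattice at every positive time, with no decay in space. Theorem~\ref{th:front} determines the speeds of the traveling fronts in the same class.

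The main difficulty is the upper bound. Formula \eqref{eq:speed} comes from the linearization at incoherence, but a large self-fulfilling wave could conceivably outrun the linear one. The phases take values in a circle, and we have no comparison principle for general equilibria. We use instead an inequality for a single population responding to an arbitrary field of any size, Proposition~\ref{p:energy}. Its leading constant is exactly that of the linear theory. Its other constant is half of the linear one, and this loss turns out to be affordable for the exponential weights that determine $c_*$.

Several ingredients come from earlier work. The proof of Proposition~\ref{p:energy} starts from H\"ofer's Lyapunov identity \cite{Ho}, written with an external field. Exponentially weighted energies are a classical tool for fronts, see \cite{FM,GJ,LMN}. For even solutions the game has the order structure of a submodular game \cite{DFFN}, and our lower bounds adapt the approach of Weinberger \cite{We} to an operator that looks both forward and backward in time. A second threshold, at which the linearization becomes oscillatory, also occurs in the two-state model of H\"ofer and Soner \cite{HS}, which has no spatial variable. Propagation in mean field games has been studied for models of knowledge diffusion \cite{BNRR,PRV,PR}, where the front moves in the state variable of the players, and interfaces between two ordered phases of an Ising game are analyzed in \cite{FKP}. We are not aware of an earlier result on spreading speeds in a synchronization game.

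Sections~\ref{s:notation} and~\ref{s:game} set up the model, and Section~\ref{s:main} states the results. Section~\ref{s:control} collects facts about the control problem of one population, and Section~\ref{s:energy} proves the energy inequality. The upper bound, the lower bounds and the fronts are treated in Sections~\ref{s:upper}, \ref{s:lower} and~\ref{s:front}. Equilibria are constructed in the Appendix.

\section{Notation}
\label{s:notation}

Phases belong to $\T:=\R/(2\pi\Z)$. The set $\cP(\T)$ of probability measures carries the $1$-Wasserstein distance $\bd$. We write $U$ for the uniform measure and $\av f:=\int f\,\d U$. All densities are taken with respect to $U$. We identify $\C$ with $\R^2$ and denote scalar products by a dot. The \emph{order parameter} of $\mu$ is $\mu(e^{ix})=\mu(\cos)+i\mu(\sin)$.

The constants $\beta,\sigma>0$ are fixed. We set $\nu:=\sigma^2/2$ and $\rho:=\beta+\nu$, so that $\kappa_c=2\nu\rho$, and
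\begin{equation}
\label{eq:D}
D(\lambda):=2(\nu+\lambda)(\rho-\lambda)=\kappa_c+2\lambda(\beta-\lambda)=\kappa_*-2(\lambda-\beta/2)^2 .
\end{equation}
The \emph{kernel} $J$ is a probability on $\Z^d$ with $J(j)=J(-j)$, whose support is finite and generates $\Z^d$. Thus $\hJ(q)=\sum_jJ(j)\cosh(q\cdot j)$ is strictly increasing along rays from the origin, and $\log\hJ$ is convex and grows at least linearly. For a family $(f_y)_{y\in\Z^d}$, we set $(Jf)_y:=\sum_jJ(j)f_{y+j}$.

A measure is \emph{even} if it is invariant under $x\mapsto-x$. For even measures, $\mu\preceq\mu'$ means that $\mu([-a,a])\le\mu'([-a,a])$ for all $a\in[0,\pi]$. This implies $\mu(\cos)\le\mu'(\cos)$, strictly unless $\mu=\mu'$. We call $\mu$ \emph{aligned} if it is even and $U\preceq\mu$. The Dirac mass at zero is aligned, and so is every even density that is non-increasing on $[0,\pi]$.

\section{Kuramoto game on the lattice}
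\label{s:game}

A \emph{field} is a bounded continuous function $\xi:[0,\infty)\to\C$. Given a field and an initial law $\mu_0$, consider the problem
\begin{equation}
\label{eq:scp}
\inf_\alpha\ \E\int_0^\infty e^{-\beta t}\Big[\ell(t,X_t)+\tfrac12\alpha_t^2\Big]\d t,
\qquad \ell(t,x):=-\xi(t)\cdot e^{ix},
\end{equation}
over progressively measurable controls, where $\d X_t=\alpha_t\,\d t+\sigma\,\d B_t$ and $X_0$ has law $\mu_0$. The laws $(\mu_t)_{t\ge0}$ of the optimal state form the \emph{response} to $\xi$ from $\mu_0$, and we write
$$
\cT(\xi;\mu_0)(t):=\mu_t(e^{ix}).
$$
Since $c(x,\mu)=1-\mu(e^{ix})\cdot e^{ix}$, the game of the Introduction takes the following form.

\begin{definition}
A family of continuous flows $(\mu^y_t)_{t\ge0}$, $y\in\Z^d$, with order parameters $z_y(t)$ is an \emph{equilibrium} if each $\mu^y$ is the response to the field $\xi_y:=\kappa(Jz)_y$ from $\mu_0^y$. It is \emph{even}, respectively \emph{aligned}, if all $\mu^y_t$ are. In the even case $z_y$ is real, and we denote it by $r_y$.
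\end{definition}

\begin{example}
\label{ex:zero}
The equilibria that do not depend on $y$ are those of \cite{CCS}. If all initial order parameters vanish, the uncontrolled flows form an equilibrium with $z\equiv0$. So a seed may fail to spread, and a lower bound on the speed needs some hypothesis.
\end{example}

For a constant field $g\ge0$, let $\mu^g$ be the invariant law of the optimal state, and set $A(g):=\mu^g(\cos)$. By \cite[Proposition 6.4, Lemmas 7.1 and 7.3]{CCS}, $A$ is continuous, $A(0)=0$, $A'(0)=1/\kappa_c$, and the positive fixed points of $\kappa A$ correspond to the non-uniform stationary equilibria of \eqref{eq:cost}. For $\kappa>\kappa_c$ these are unique up to rotations \cite{Mu}. Hence there is $r_*\in(0,1)$ such that
\begin{equation}
\label{eq:A}
A(\kappa r)>r\ \text{ for } 0<r<r_*,\qquad A(\kappa r_*)=r_*,\qquad A(\kappa r)<r\ \text{ for } r>r_*.
\end{equation}
We call $\mu^*:=\mu^{\kappa r_*}$ the \emph{synchronized state}.

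\section{Main results}
\label{s:main}

For $\kappa_c<\kappa<\kappa_*$, let $c_*$ be as in \eqref{eq:speed} and set
$$
\cW:=\{\,v\in\R^d\ :\ v\cdot\omega\le c_*(\omega)\ \text{ for all unit vectors }\omega\,\}.
$$
This is a compact convex neighborhood of the origin. For $\kappa\ge\kappa_*$, we set $c_*\equiv\infty$ and $\cW=\R^d$. The first result is proved in Section~\ref{s:upper}. It assumes no symmetry, smallness or uniqueness.

\begin{theorem}[Moderate interaction: finite speed]
\label{th:upper}
Let $\kappa_c<\kappa<\kappa_*$, let $S\subset\Z^d$ be finite, and let $\theta>1$. There are $C,\eta>0$ such that every equilibrium with $\mu^y_0=U$ for all $y\notin S$ satisfies
$$
\bd(\mu^y_t,U)\le Ce^{-\eta(t+|y|)},\qquad\forall\,t\ge0,\ \ y\notin\theta t\cW.
$$
If $S$ is empty, then $\mu^y_t\equiv U$.
\end{theorem}

The next two theorems, proved in Section~\ref{s:lower}, show that neither $\cW$ nor $\kappa_*$ can be improved.

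\begin{theorem}[Moderate interaction: spreading]
\label{th:lower}
Let $\kappa_c<\kappa<\kappa_*$, and suppose that the initial laws are aligned and not all uniform. Then every even equilibrium is aligned and satisfies
$$
\lim_{t\to\infty}\ \sup_{y\in\theta t\cW}\bd(\mu^y_t,\mu^*)=0,\qquad\forall\,\theta\in(0,1).
$$
\end{theorem}

\begin{theorem}[Strong interaction: infinite speed]
\label{th:instant}
Consider an aligned equilibrium whose initial laws are not all uniform. If $\kappa=\kappa_*$, then $\sup_{|y|\le Rt}\bd(\mu^y_t,\mu^*)\to0$ as $t\to\infty$, for every $R>0$. If $\kappa>\kappa_*$, then
$$
\inf_{y\in\Z^d}r_y(t)>0\quad\text{for every }t>0,
\qquad\text{and}\qquad
\lim_{t\to\infty}\ \sup_{y\in\Z^d}\bd(\mu^y_t,\mu^*)=0.
$$
\end{theorem}

An \emph{aligned front} with direction $\omega$ and speed $c\in(0,\infty)$ is an aligned equilibrium of the form $\mu^y_t=\bar\mu_{t-\omega\cdot y/c}$, where $\bar\mu_\tau\to U$ as $\tau\to-\infty$ and $\bar\mu_\tau\to\mu^*$ as $\tau\to\infty$.

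\begin{theorem}[Traveling fronts]
\label{th:front}
Let $\kappa>\kappa_c$. An aligned front with direction $\omega$ and speed $c$ exists if and only if $\kappa<\kappa_*$ and $c\ge c_*(\omega)$.
\end{theorem}

The equilibria in the first three theorems exist, as we verify in Appendix~\ref{app}.

\begin{lemma}[Existence of equilibria]
\label{lem:exist}
For all $\kappa>0$ and all initial laws there is an equilibrium. If the initial laws are aligned, the iteration of best responses started from the zero field converges to an aligned equilibrium. If $\kappa<\beta^2/8$, the equilibrium is unique.
\end{lemma}

Thus for $\kappa_c<\kappa<\beta^2/8$, a range that is non-empty when $\beta\ge9\sigma^2$, the word ``even'' can be dropped from Theorem~\ref{th:lower}. We do not know whether this can be done for all $\kappa<\kappa_*$.

\subsection{Illustration of the results}

A Taylor expansion in \eqref{eq:speed} shows that $c_*$ is of order $(\kappa-\kappa_c)^{1/2}$ near the first threshold and of order $(\kappa_*-\kappa)^{-1/2}$ near the second. For the parameters $\beta=1/2$, $\sigma=1$ of the simulations in \cite{CCS}, we have $\kappa_c=1$ and $\kappa_*=9/8$. With nearest neighbor interactions on $\Z$,
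$$
c_*=\min_{p>0,\ 8\kappa\cosh p\le9}\ \frac{1-\sqrt{9-8\kappa\cosh p}}{4p}.
$$
So an increase of the interaction by one eighth takes the speed from zero to infinity.

\section{Control problem}
\label{s:control}

We recall from \cite[Sections 9.1 and 10.1]{CCS} that the value function $u$ of \eqref{eq:scp} is a bounded classical solution of
\begin{equation}
\label{eq:hjb}
-u_t+\beta u-\nu u_{xx}+\tfrac12u_x^2=\ell,
\end{equation}
that the optimal state solves $\d X_t=-u_x(t,X_t)\,\d t+\sigma\,\d B_t$, and that
\begin{equation}
\label{eq:rep}
u_x(t,X_t)=\E\Big[\int_t^\infty e^{-\beta(s-t)}\ell_x(s,X_s)\,\d s\ \Big|\ \cF_t\Big],
\qquad
\|u_x(t,\cdot)\|_\infty\le\int_t^\infty e^{-\beta(s-t)}|\xi(s)|\,\d s .
\end{equation}
By It\^o's formula, $z=\cT(\xi;\mu_0)$ is continuously differentiable and
\begin{equation}
\label{eq:lip}
|\dot z|\le\nu+\|\xi\|_\infty/\beta .
\end{equation}

We use the following consequences of standard parabolic estimates \cite{LSU}. All $x$-derivatives of $u$ are $C^1$ in time and are bounded in terms of $\|\xi\|_\infty$. If $\mu_0=U$, the density $m$ of the response is a classical solution of
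\begin{equation}
\label{eq:fp}
m_t=\nu m_{xx}+(u_xm)_x,\qquad m(0,\cdot)=1,
\end{equation}
and $m$, $1/m$ and all $x$-derivatives of $m$ are bounded on $[0,\infty)\times\T$.

If uniformly bounded fields converge locally uniformly, so do their value functions, and by interpolation so do the drifts $u_x$. Hence the response is continuous with respect to this convergence and to the initial law, locally uniformly in time. Finally, $(\mu_{t_0+t})_{t\ge0}$ is the response to $\xi(t_0+\cdot)$ from $\mu_{t_0}$.

\subsection{Real fields}

In the rest of this section, the field is real and is denoted by $\gamma$, and the initial law is even. Then $u$ and the response are even. The function $p:=u_x$ vanishes at $0$ and $\pi$ and solves
\begin{equation}
\label{eq:burgers}
-p_t+\beta p-\nu p_{xx}+pp_x=\gamma(t)\sin x .
\end{equation}

\begin{lemma}[Comparison]
\label{lem:compare}
If $\gamma\le\gamma'$ and $\mu_0\preceq\mu_0'$, then the responses satisfy $\mu_t\preceq\mu_t'$ for all $t\ge0$. In particular, the response to a non-negative field from an aligned law is aligned.
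\end{lemma}

\begin{proof}
On $(0,\pi)$, the difference $f=p-p'$ satisfies
$$
-f_t+\beta f-\nu f_{xx}+\tfrac12\big((p+p')f\big)_x\le0,
$$
and it vanishes at both ends. By Kato's inequality, $e^{-\beta t}\int_0^\pi f^+\d x$ is non-decreasing. As it tends to zero, $p\le p'$ on $[0,\pi]$. The distance from $X_t$ to $0$ is a diffusion on $[0,\pi]$, reflected at both ends, with the Lipschitz drift $-p$. The claim follows from the comparison theorem for one-dimensional diffusions.
\end{proof}

\begin{lemma}[Relaxation]
\label{lem:relax}
Let $\mu^n$ be the responses to uniformly bounded real fields $\gamma^n$ from any even laws. Let $t_n\to\infty$ and $g\ge0$, and set $f_n:=\gamma^n(t_n+\cdot)-g$. If $f_n\to0$ locally uniformly on $\R$, then $\mu^n_{t_n}\to\mu^g$. If only $f_n^-\to0$ in this sense, then $\liminf\mu^n_{t_n}(\cos)\ge A(g)$. If only $f_n^+\to0$, then $\limsup\mu^n_{t_n}(\cos)\le A(g)$.
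\end{lemma}

\begin{proof}
Suppose that $f_n\to0$, and fix $L>0$. On $[t_n-L,t_n]$, the drifts converge uniformly to the stationary drift of the constant field $g$. So $\mu^n_{t_n}$ is within $o(1)$ of the law at time $L$ of the diffusion with that drift, started from $\mu^n_{t_n-L}$. A non-degenerate diffusion on $\T$ approaches its invariant law uniformly in the initial condition, so the first claim follows by letting $L\to\infty$. For the other two, apply it to $\gamma^n\wedge g$ and $\gamma^n\vee g$ and use Lemma~\ref{lem:compare}.
\end{proof}

The linearization of $\cT$ at incoherence, identified in \cite[Proposition 10.4]{CCS}, is
\begin{equation}
\label{eq:Xi}
\Xi\gamma(t):=\frac12\int_0^te^{-\nu(t-s)}\int_s^\infty e^{-\rho(s'-s)}\gamma(s')\,\d s'\,\d s .
\end{equation}
We need an error bound for fields that do not decay. For a positive density $m$, set $H:=\av{m\log m}$ and $I:=\av{m_x^2/m}$. Then
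\begin{equation}
\label{eq:lsi}
|\av{me^{ix}}|^2\le H\le\tfrac12I .
\end{equation}
The second inequality is the sharp logarithmic Sobolev inequality on the circle \cite{Wei}. The first follows from the variational formula for the entropy and the bound $\av{\exp(h\cdot e^{ix})}\le e^{|h|^2/4}$, $h\in\C$.

\begin{lemma}[Linearization]
\label{lem:linear}
There is $C=C(\beta,\sigma)$ such that $\|\cT(\gamma;U)-\Xi\gamma\|_\infty\le C\|\gamma\|_\infty^2$.
\end{lemma}

\begin{proof}
Let $\delta:=\|\gamma\|_\infty/\beta$, so that $|p|\le\delta$. By \eqref{eq:fp} and \eqref{eq:lsi},
$$
\dot H=-\nu I-\av{pm_x}\le-\nu I+\delta\sqrt I\le-\nu H+\delta^2/(2\nu).
$$
Hence $H=O(\delta^2)$, and $\av{|m-1|}=O(\delta)$ by Pinsker's inequality. Set $P:=\av{p\sin}$ and $r:=\av{m\cos}$. Equations \eqref{eq:burgers} and \eqref{eq:fp} give
$$
-\dot P+\rho P=\tfrac12\gamma+\tfrac12\av{p^2\cos},
\qquad
\dot r+\nu r=P+\av{p(m-1)\sin}.
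$$
The last term in each equation is $O(\delta^2)$. Since $P$ is bounded and $r(0)=0$, integration yields $r=\Xi\gamma+O(\delta^2)$.
\end{proof}

\section{An energy inequality}
\label{s:energy}

We return to complex fields. The next result bounds from below the weighted work that a field does on an initially incoherent population.

\begin{proposition}
\label{p:energy}
Let $\xi$ be any field, $z=\cT(\xi;U)$ and $0<\lambda<\beta$. Then
$$
\int_0^\infty e^{-2\lambda t}\,\xi\cdot\dot z\ \d t\ \ge\
\int_0^\infty e^{-2\lambda t}\Big[\lambda D(\lambda)\,|z|^2+(\beta-\lambda)\,|\dot z-\lambda z|^2\Big]\d t .
$$
\end{proposition}

\subsection{An inequality on the circle}

For a smooth probability density $m$, set $m_k:=\av{me^{ikx}}$ and $N:=2\sum_{k\ge2}|m_k|^2/k^2$. Let $Y$ be the periodic function with $Y_x=1-m$ and $\av Y=0$. Then
\begin{equation}
\label{eq:Y}
Y=\sum_{k\ne0}\frac{m_k}{ik}\,e^{-ikx},
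\qquad
\av{Y^2m}=\av{Y^2(1-Y_x)}=\av{Y^2}=2|m_1|^2+N .
\end{equation}
The last quantity is the squared $2$-Wasserstein distance from $m$ to $U$, cf.~\cite{Gr}. The following lemma absorbs the nonlinear terms in the proof of the proposition.

\begin{lemma}
\label{lem:circle}
For every smooth probability density $m$,
$$
\tfrac12\,|\av{Y^2\cos}|\le\sqrt N\,\av{m\cos^2}^{1/2}.
$$
\end{lemma}

\begin{proof}
Set $M:=\av{m\cos^2}^{1/2}$ and $a_k:=\operatorname{Re}(m_{k+1}\overline{m_k})$. By \eqref{eq:Y},
$$
\tfrac12\av{Y^2\cos}=\sum_{k\ge1}\frac{a_k}{k(k+1)} .
$$
Since $a_1=\av{m\operatorname{Re}(m_2e^{-ix})}$, the Cauchy--Schwarz inequality gives
$$
a_1^2\le\av{m\,(\operatorname{Re}(m_2e^{-ix}))^2}=\tfrac12|m_2|^2(1+\operatorname{Re}m_2)=|m_2|^2M^2 .
$$
For $k\ge2$, we have $a_{k-1}+a_k=\operatorname{Re}\big(\overline{m_k}\,(m_{k-1}+m_{k+1})\big)$ and $m_{k-1}+m_{k+1}=2\av{me^{ikx}\cos}$. Hence
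$$
|a_{k-1}+a_k|\le2M|m_k| .
$$
Now set
$$
h_k:=\int_0^1s^{k-1}\,\frac{1-s}{1+s}\,\d s=\int_0^\infty e^{-kt}\tanh(t/2)\,\d t .
$$
Then $h_k+h_{k+1}=1/(k(k+1))$, $0<h_k\le1/(2k^2)$, and $h_1+2h_2=1-h_1=2-2\log2$. Therefore
$$
\tfrac12|\av{Y^2\cos}|=\Big|h_1a_1+\sum_{k\ge2}h_k(a_{k-1}+a_k)\Big|
\le M\Big[(2-2\log2)|m_2|+\sum_{k\ge3}\frac{|m_k|}{k^2}\Big].
$$
By Cauchy--Schwarz, the square of the bracket is at most
$$
\Big[4(2-2\log2)^2+\sum_{k\ge3}\frac1{k^2}\Big]\frac N2\le(1.51+0.40)\,\frac N2\le N .
$$
\end{proof}

\subsection{Proof of Proposition~\ref{p:energy}}

Let $u,m$ solve \eqref{eq:hjb} and \eqref{eq:fp}. Set
$$
w:=-u_x-\nu\,\frac{m_x}m,\qquad Q:=\av{w^2m},\qquad\Phi:=\beta\nu H+\tfrac12\nu^2I .
$$
Then $m_t+(wm)_x=0$, the functions $Q$ and $\Phi$ are bounded, and $\Phi(0)=0$.
\vspace{5pt}

\noindent\emph{Step 1.} We claim that
\begin{equation}
\label{eq:lyap}
\frac{\d}{\d t}\Big(\tfrac12Q-\Phi\Big)=\beta Q-\xi\cdot\dot z .
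\end{equation}
For self-consistent fields, this is \cite[Proposition 2.3]{Ho}. To prove it in general, set
$$
G:=\av{(\tfrac12u_x^2-\nu u_{xx})m}=\tfrac12Q-\tfrac12\nu^2I .
$$
We integrate by parts and use \eqref{eq:fp} and \eqref{eq:hjb} to obtain
$$
\dot G=-\av{u_tm_t}+\av{(u_t-\beta u+\ell)m_t}=-\xi\cdot\dot z-\beta\av{um_t}.
$$
Moreover, $\av{um_t}=\av{u_xwm}=-Q-\nu\av{wm_x}=-Q-\nu\dot H$. This proves \eqref{eq:lyap}.

We multiply \eqref{eq:lyap} by $e^{-2\lambda t}$ and integrate. Since $2\Phi\ge\kappa_c|z|^2$ by \eqref{eq:lsi},
\begin{align}
\int_0^\infty e^{-2\lambda t}\,\xi\cdot\dot z\,\d t
&=\tfrac12Q(0)+\int_0^\infty e^{-2\lambda t}\big[(\beta-\lambda)Q+2\lambda\Phi\big]\d t\nonumber\\
&\ge\int_0^\infty e^{-2\lambda t}\big[(\beta-\lambda)Q+\lambda\kappa_c|z|^2\big]\d t .\label{eq:step1}
\end{align}

\noindent\emph{Step 2.} Let $Y$ and $N$ correspond to $m(t,\cdot)$, and set $V:=\av{(w-\lambda Y)^2m}$. As $Y_t=wm-\av{wm}$ and $\av Y=0$, we have $\frac{\d}{\d t}\av{Y^2}=2\av{Ywm}$. By \eqref{eq:Y},
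$$
V=Q-\lambda\frac{\d}{\d t}\av{Y^2}+\lambda^2\av{Y^2}.
$$
Since $Y(0,\cdot)=0$, an integration by parts in time gives
\begin{equation}
\label{eq:step2}
\int_0^\infty e^{-2\lambda t}Q\,\d t=\int_0^\infty e^{-2\lambda t}\big[2\lambda^2|z|^2+\lambda^2N+V\big]\d t .
\end{equation}

\noindent\emph{Step 3.} We show that at every time
\begin{equation}
\label{eq:step3}
|\dot z-\lambda z|^2\le V+\lambda^2N .
\end{equation}
Fix $t$. Both sides are invariant under rotations of $\T$, so we may assume that $\dot z(t)-\lambda z(t)$ is real. It then equals $-\av{wm\sin}-\lambda\av{m\cos}$. Using $m=1-Y_x$, we compute
$$
\av{Ym\sin}=\av{Y_x\cos}+\tfrac12\av{Y^2\cos}=-\av{m\cos}+\tfrac12\av{Y^2\cos}.
$$
Hence $\dot z-\lambda z=-\av{(w-\lambda Y)m\sin}-\frac\lambda2\av{Y^2\cos}$. By Lemma~\ref{lem:circle},
$$
|\dot z-\lambda z|\le\sqrt V\,\av{m\sin^2}^{1/2}+\lambda\sqrt N\,\av{m\cos^2}^{1/2}\le(V+\lambda^2N)^{1/2},
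$$
which is \eqref{eq:step3}.

The proposition follows from \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, because $\lambda\kappa_c+2\lambda^2(\beta-\lambda)=\lambda D(\lambda)$.
\qed

\section{Finite speed: \texorpdfstring{$\kappa_c<\kappa<\kappa_*$}{moderate interaction}}
\label{s:upper}

\subsection{Choice of the weights}

Call $s\in\R^d$ \emph{admissible} if $\kappa\hJ(\lambda s)<D(\lambda)$ for some $\lambda$. Since $D(\beta/2)=\kappa_*$, the vector $s=0$ is admissible. By \eqref{eq:D}, half of the numerator in \eqref{eq:speed} is the smallest root of $D(\lambda)=\kappa\hJ(p\omega)$. Thus
\begin{equation}
\label{eq:speed2}
c_*(\omega)=\min\{\,\lambda/p\ :\ p>0,\ \ \kappa\hJ(p\omega)\le D(\lambda)\,\}.
\end{equation}
As $\hJ$ increases strictly along rays, $s=\omega/c$ is admissible whenever $c>c_*(\omega)$.

\begin{lemma}
\label{lem:weights}
If $s$ is admissible, there is $\lambda\in(0,\beta)$ such that $q:=\lambda s$ satisfies
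\begin{equation}
\label{eq:weights}
\kappa\hJ(q)<D(\lambda),\qquad
\kappa\sum_jJ(j)\,(q\cdot j)\sinh(q\cdot j)<2\lambda(\beta-\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ minimize $\hJ(\lambda s)/D(\lambda)$ on $(-\nu,\rho)$. The first inequality holds by admissibility. It implies $D(\lambda)>\kappa_c$, so $\lambda\in(0,\beta)$. The sum in \eqref{eq:weights} equals $q\cdot\nabla\hJ(q)\ge0$, and the first order condition reads
$$
\kappa\,q\cdot\nabla\hJ(q)=\frac{\kappa\hJ(q)}{D(\lambda)}\ \lambda D'(\lambda).
$$
Hence $D'(\lambda)\ge0$, and the left side is at most $\lambda D'(\lambda)=2\lambda(\beta-2\lambda)$.
\end{proof}

\subsection{Summation over the lattice}

\begin{proposition}
\label{p:sum}
Suppose that $0<\lambda<\beta$ and that $(\lambda,q)$ satisfies \eqref{eq:weights}. There is $C$ such that for every finite set $S$ and every equilibrium that is initially uniform outside $S$,
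$$
|z_y(t)|^2\le C\,e^{2(\lambda t-q\cdot y)}\sum_{y'\in S}e^{2q\cdot y'},\qquad\forall\,t\ge0,\ y\in\Z^d .
$$
\end{proposition}

\begin{proof}
For $R>0$ and $\eps\in(0,1)$, set
$$
\psi(y):=\min\{q\cdot y,R\}-\eps|y|,\qquad\zeta_y(t):=e^{\psi(y)-\lambda t}z_y(t),\qquad\Sigma:=\sum_{y\in S}e^{2q\cdot y}.
$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(0,\infty)$. For a pair of sites we abbreviate $\delta:=\psi(y)-\psi(y')$ and $J:=J(y-y')$. In view of \eqref{eq:lip}, all sums below converge absolutely. The constants $C$ do not depend on $R$, $\eps$, $S$ or the equilibrium.
\vspace{5pt}

\noindent\emph{Step 1.} For $y\notin S$, Proposition~\ref{p:energy} multiplied by $e^{2\psi(y)}$ reads
$$
\lambda D(\lambda)\|\zeta_y\|^2+(\beta-\lambda)\|\dot\zeta_y\|^2\le\kappa\sum_{y'}Je^{\delta}\,(\zeta_{y'},\lambda\zeta_y+\dot\zeta_y).
$$
For $y\in S$, both sides are at most $Ce^{2q\cdot y}$ in absolute value. Hence
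\begin{equation}
\label{eq:sum}
\sum_y\Big[\lambda D(\lambda)\|\zeta_y\|^2+(\beta-\lambda)\|\dot\zeta_y\|^2\Big]
\le\kappa\sum_{y,y'}Je^{\delta}\,(\zeta_{y'},\lambda\zeta_y+\dot\zeta_y)+C\Sigma .
\end{equation}

\noindent\emph{Step 2.} Exchanging $y$ and $y'$ preserves $J$ and changes the sign of $\delta$. Therefore
$$
\sum_{y,y'}Je^\delta(\zeta_{y'},\zeta_y)=\sum_{y,y'}J\cosh\delta\,\Big[\|\zeta_y\|^2-\tfrac12\|\zeta_{y'}-\zeta_y\|^2\Big].
$$
Next, $(\zeta_{y'},\dot\zeta_y)+(\zeta_y,\dot\zeta_{y'})=-\zeta_y(0)\cdot\zeta_{y'}(0)$ and $(\zeta_y,\dot\zeta_y)=-\frac12|\zeta_y(0)|^2$, while $\sum_y|\zeta_y(0)|^2\le\Sigma$. Writing $e^\delta=\cosh\delta+\sinh\delta$, we obtain
$$
\sum_{y,y'}Je^\delta(\zeta_{y'},\dot\zeta_y)\le\sum_{y,y'}J\sinh\delta\,(\zeta_{y'}-\zeta_y,\dot\zeta_y)+C\Sigma .
$$
By Young's inequality and the bound $\sinh^2\delta/\cosh\delta\le\delta\sinh\delta$,
\begin{equation}
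\label{eq:young}
|\sinh\delta|\,\|f\|\,\|g\|\le\frac\lambda2\cosh\delta\,\|f\|^2+\frac{\delta\sinh\delta}{2\lambda}\,\|g\|^2 .
\end{equation}
We use this with $f=\zeta_{y'}-\zeta_y$ and $g=\dot\zeta_y$. The terms containing $\|\zeta_{y'}-\zeta_y\|$ cancel, and \eqref{eq:sum} becomes
$$
\sum_y\lambda\Big[D(\lambda)-\kappa\sum_{y'}J\cosh\delta\Big]\|\zeta_y\|^2
+\sum_y\Big[\beta-\lambda-\frac\kappa{2\lambda}\sum_{y'}J\,\delta\sinh\delta\Big]\|\dot\zeta_y\|^2\le C\Sigma .
$$

\noindent\emph{Step 3.} We have $|\delta|\le|q\cdot(y-y')|+\eps|y-y'|$. By \eqref{eq:weights}, both brackets are bounded below by a positive constant, uniformly in $y$, $R$ and small $\eps$. Hence
$$
|\zeta_y(t)|^2\le\|\zeta_y\|^2+\|\dot\zeta_y\|^2\le C\Sigma .
$$
It remains to let $\eps\downarrow0$ and $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

If $S$ is empty, Lemma~\ref{lem:weights} with $s=0$ and Proposition~\ref{p:sum} give $z\equiv0$. All controls then vanish, so $\mu^y_t\equiv U$.

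In general, let $s$ be admissible and let $\lambda$ be as in Lemma~\ref{lem:weights}. Proposition~\ref{p:sum} gives $|\xi_y(t)|\le Ce^{\lambda(t-s\cdot y)}$. Since $\lambda<\beta$, \eqref{eq:rep} yields the same bound for the optimal control at $y$. For $y\notin S$, the variable $X_0+\sigma B_t$ is uniform. Comparing it with $X_t$, we obtain
\begin{equation}
\label{eq:half}
\bd(\mu^y_t,U)\le Ce^{\lambda(t-s\cdot y)} .
\end{equation}
After enlarging $C$, this also holds for $y\in S$.

Each $v$ in the boundary of $\theta\cW$ lies outside $\cW$. So there are $\omega$ and $c$ with $v\cdot\omega>c>c_*(\omega)$, and $s=\omega/c$ is admissible with $s\cdot v>1$. By compactness, there are $\eta_0>0$ and finitely many admissible $s_i$ such that $\max_is_i\cdot v\ge1+\eta_0$ on this boundary. If $y\notin\theta t\cW$, then $y=t'v$ for a boundary point $v$ and some $t'>t$. Hence $\max_is_i\cdot y-t\ge\eta_0t'$. As $t+|y|\le Ct'$, the theorem follows from \eqref{eq:half}.
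\qed

\begin{remark}[Other networks]
Steps 1 and 2 do not use translation invariance. Consider any finite network with symmetric non-negative weights whose row sums are at most one. Take $\lambda=\beta/2$ and $\psi=a\operatorname{dist}(\cdot,S)$, where $a>0$ satisfies $\kappa\cosh a<\kappa_*$ and $\kappa a\sinh a<\beta^2/2$. The same proof shows that all equilibria which are initially uniform outside $S$ satisfy $|z_y(t)|\le C|S|^{1/2}e^{\beta t/2-a\operatorname{dist}(y,S)}$, with $C$ independent of the network.
\end{remark}

\section{Spreading of synchronization}
\label{s:lower}

In this section $\kappa>\kappa_c$. We first find the directions in space-time along which the linearized game amplifies a disturbance. Then we transfer this growth to the aligned equilibria.

\subsection{Directions of growth}

On $(-\nu,\rho)\times\R^d$, consider the convex function $\Lambda(\lambda,q):=\log(\kappa\hJ(q)/D(\lambda))$, whose sublevel sets are compact. The set $\cK:=\{\Lambda\le0\}$ lies in $\{0<\lambda<\beta\}$. It is the single point $(\beta/2,0)$ when $\kappa=\kappa_*$, and it is empty when $\kappa>\kappa_*$. By \eqref{eq:speed2}, in all cases
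\begin{equation}
\label{eq:polar}
\cW=\{\,v\ :\ q\cdot v\le\lambda\ \text{ for all }(\lambda,q)\in\cK\,\}.
\end{equation}
For $k=(k_0,k')\in\R\times\R^d$, set
$$
\Gamma(k):=\inf_{\lambda,q}\ \big[\Lambda(\lambda,q)+\lambda k_0-q\cdot k'\big].
$$

\begin{lemma}
\label{lem:Gamma}
If $\kappa\le\kappa_*$ and $v$ is in the interior of $\cW$, then $\Gamma(\tau,\tau v)>0$ for some $\tau>0$. If $\kappa>\kappa_*$, then $\Gamma>0$ near the origin.
\end{lemma}

\begin{proof}
In the first case, $f(\lambda,q):=\lambda-q\cdot v$ is positive on $\cK$ by \eqref{eq:polar}. Since $\{\Lambda\le1\}$ is compact, $\max\{\Lambda,f\}\ge\eta$ for some $\eta>0$. By the theorem of the alternative for convex functions \cite[Theorem 21.1]{Ro}, there is $a\in[0,1]$ with $a\Lambda+(1-a)f\ge\eta$. We have $a<1$ because $\cK$ is not empty, and $a>0$ because $f(0,0)=0$. So $\tau=(1-a)/a$ works.

In the second case, $\Lambda\ge\log(\kappa/\kappa_*)+\log\hJ(q)$. The first term is positive, the second is non-negative and grows at least linearly, and $\lambda$ is bounded. This gives the claim.
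\end{proof}

Let $E,E',Z$ be independent, where $E$ and $E'$ are exponential with rates $\nu$ and $\rho$, and $Z$ has law $J$. By \eqref{eq:Xi} and \eqref{eq:D},
\begin{equation}
\label{eq:walk}
\Xi\gamma(t)=\frac1{\kappa_c}\,\E\big[\gamma(t-E+E')\,;\,E\le t\big],
\qquad
\frac\kappa{\kappa_c}\,\E\,e^{-\lambda(E-E')+q\cdot Z}=e^{\Lambda(\lambda,q)} .
\end{equation}
Let $(T_n,Z_n)$ be the random walk on $\R\times\Z^d$ that starts at the origin and has steps distributed as $(E-E',Z)$. Fix a non-zero continuous function $b:\R\to[0,1]$ supported in $[0,1]$. Set $\mathsf B:=[0,1]\times\{0\}\subset\R\times\Z^d$ and
$$
g_n(t,y):=(\kappa/\kappa_c)^n\ \E\big[b(t-T_n)\,;\,Z_n=y\big],\qquad n\ge1.
$$
The logarithm of the density of $E-E'$ is $\rho$-Lipschitz. Consequently,
\begin{equation}
\label{eq:harnack}
g_n(t',y)\ge e^{-\rho|t'-t|}g_n(t,y).
\end{equation}
Also, for every $y$ there is $n$ such that $g_n(\cdot,y)$ is positive. We call $h\in\R\times\Z^d$ a \emph{good step} if $g_n\ge2$ on $h+\mathsf B$ for some $n$.

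\begin{lemma}
\label{lem:good}
If $k\ne0$ and $\Gamma(k)>0$, there are good steps whose directions are arbitrarily close to that of $k$.
\end{lemma}

\begin{proof}
Let $O$ be a small open ball around $k$. By \eqref{eq:walk} and the lower bound in Cram\'er's theorem \cite[Corollary 6.1.6]{DZ},
$$
\liminf_{n\to\infty}\frac1n\log\Big[(\kappa/\kappa_c)^n\,\P\big((T_n,Z_n)\in nO\big)\Big]\ge\Gamma(k)>0 .
$$
So the integral of $g_n$ over $nO+\mathsf B$, with respect to Lebesgue measure times counting measure, grows exponentially. The measure of this set grows polynomially. Hence for large $n$ the set contains a point $h$ with $g_n(h)\ge2e^\rho$, and $h$ is good by \eqref{eq:harnack}.
\end{proof}

\subsection{Nonlinear lower bound}

In this subsection we fix an aligned equilibrium whose initial laws are not all uniform, and write $r(t,y):=r_y(t)\ge0$.

\begin{lemma}
\label{lem:step}
Let $n\ge1$, $\eta>0$, and let $F\subset\R\times\Z^d$ be compact. There are $L,\eps_0>0$ such that for all $\eps\in(0,\eps_0]$ and all $a=(t_0,y_0)$ with $t_0\ge L$,
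$$
r\ge\eps\ \text{ on }a+\mathsf B
\qquad\Longrightarrow\qquad
r(a+\cdot)\ge\eps(g_n-\eta)\ \text{ on }F .
$$
\end{lemma}

\begin{proof}
For a bounded family $\varphi$ of real continuous functions on $[0,\infty)$, set
$$
(\cQ\varphi)_y:=\cT(\kappa(J\varphi)_y;U),\qquad(K\varphi)_y:=\kappa\,\Xi(J\varphi)_y .
$$
By Lemma~\ref{lem:compare}, $\cQ$ preserves order. Since all $\mu^y_t$ are aligned, the same lemma shows that $\tilde r:=r(t_0-L+\cdot\,,y_0+\cdot)$ satisfies $\tilde r\ge\cQ\tilde r$. The hypothesis gives $\tilde r\ge\eps\varphi$, where $\varphi(t,y):=b(t-L)\mathbf 1_{\{y=0\}}$. We iterate and use Lemma~\ref{lem:linear} to obtain, for $\eps\le1$,
$$
\tilde r\ge\cQ^n(\eps\varphi)\ge\eps K^n\varphi-C_n\eps^2 .
$$
Let $E_1,\dots,E_n$ be independent copies of $E$. By \eqref{eq:walk}, for $t\ge-L$,
$$
K^n\varphi(L+t,y)\ge g_n(t,y)-(\kappa/\kappa_c)^n\,\P(E_1+\dots+E_n>L+t).
$$
It suffices to take $L$ large and $\eps_0$ small.
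\end{proof}

\begin{lemma}
\label{lem:cone}
Let $\cC\subset\R^{1+d}$ be the convex cone generated by finitely many good steps $h^i$. There is $a=(t_0,y_0)$ such that $r$ is bounded below by a positive constant on
$$
\{\,(t,y)\in(a+\cC)\cap(\R\times\Z^d)\ :\ t\ge t_0\,\}.
$$
\end{lemma}

\begin{proof}
Set $R:=\sum_i|h^i|$. Finitely many applications of Lemma~\ref{lem:step} give $L,\eps_0,c_0>0$ with the following property. If $\eps\le\eps_0$, the time coordinate of $a'$ is at least $L$, and $r\ge\eps$ on $a'+\mathsf B$, then
\begin{enumerate}
\item[(a)] $r\ge\eps$ on $a'+h^i+\mathsf B$ for every $i$, and
\item[(b)] $r\ge c_0\eps$ at all points within distance $R$ of $a'$.
\end{enumerate}
Let $t_0:=L+R$, and choose $y_0$ with $\mu_0^{y_0}\ne U$. Comparison with the zero field gives $r(t,y_0)\ge e^{-\nu t}r(0,y_0)>0$. So $r\ge\eps$ on $a+\mathsf B$ for some $\eps\in(0,\eps_0]$.

Now consider a point $a^*=a+\sum_ic_ih^i$ of the given set, with $c_i\ge0$. As $\theta$ runs from $0$ to $1$, the point $a+\sum_i\lfloor\theta c_i\rfloor h^i$ moves by good steps, and we perform simultaneous steps one at a time. This chain stays within distance $R$ of the segment from $a$ to $a^*$, so its time coordinate is always at least $L$. It ends within distance $R$ of $a^*$. We apply (a) along the chain and (b) at its end, and obtain $r(a^*)\ge c_0\eps$.
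\end{proof}

\begin{proposition}
\label{p:lower}
For every compact subset $F$ of the interior of $\cW$,
$$
\lim_{t\to\infty}\ \sup_{y\in tF}\bd(\mu^y_t,\mu^*)=0 .
$$
If $\kappa>\kappa_*$, this also holds with $F=\R^d$.
\end{proposition}

\begin{proof}
Set $\underline r(F):=\liminf_{t\to\infty}\inf_{y\in tF}r(t,y)$.
\vspace{5pt}

\noindent\emph{Step 1.} We show that $\underline r(F)>0$. Suppose first that $\kappa\le\kappa_*$. Choose finitely many interior points of $\cW$ whose convex hull contains $F$ in its interior. By Lemmas~\ref{lem:Gamma} and~\ref{lem:good}, there are finitely many good steps whose cone $\cC$ contains a neighborhood of $\{1\}\times F$. For any fixed $a$ and all large $t$, we then have $\{t\}\times tF\subset a+\cC$, and Lemma~\ref{lem:cone} applies. If $\kappa>\kappa_*$, there are good steps close to every direction. So we can take $\cC=\R^{1+d}$, and $\underline r(\R^d)>0$.
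\vspace{5pt}

\noindent\emph{Step 2.} We show that $\underline r(F)\ge r_*$. Suppose that the compact set $F$ lies in the interior of $F'$, and that $0\le\varrho\le\underline r(F')$. Let $t_n\to\infty$ and $y_n\in t_nF$. For large $n$, all points $(t,y)$ within a given distance of $(t_n,y_n)$ satisfy $y\in tF'$. Lemma~\ref{lem:relax}, applied to the fields $\xi_{y_n}$, therefore gives
$$
\underline r(F)\ge A(\kappa\varrho).
$$
Fix such a compact set $F'$ in the interior of $\cW$, and define
$$
\varrho_0:=\min\{\underline r(F'),r_*\}>0,\qquad\varrho_{n+1}:=\min\{A(\kappa\varrho_n),r_*\}.
$$
By \eqref{eq:A}, $\varrho_n$ increases to $r_*$. Inserting nested compact sets between $F$ and $F'$, we find $\underline r(F)\ge\varrho_n$ for every $n$. When $\kappa>\kappa_*$, the same argument applies with $F=F'=\R^d$.
\vspace{5pt}

\noindent\emph{Step 3.} Let $\bar r:=\limsup_{t\to\infty}\sup_yr(t,y)$. By Lemma~\ref{lem:relax}, $\bar r\le A(\kappa\bar r)$, so $\bar r\le r_*$. Together with Step~2, this shows that $r\to r_*$ uniformly on $tF'$. Hence $\xi_{y_n}(t_n+\cdot)\to\kappa r_*$ locally uniformly whenever $t_n\to\infty$ and $y_n\in t_nF$. By Lemma~\ref{lem:relax}, $\mu^{y_n}_{t_n}\to\mu^*$.
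\end{proof}

\subsection{Proofs of Theorems~\ref{th:lower} and~\ref{th:instant}}

\noindent\emph{Proof of Theorem~\ref{th:lower}.}
Let $r$ be the order parameter of an even equilibrium, and let $\cQ$ be as in the proof of Lemma~\ref{lem:step}. The initial laws are aligned, so $r\ge\cQ r$ by Lemma~\ref{lem:compare}. Starting from the constant family $-1$, we get $r\ge\cQ^n(-1)$ for all $n$. These iterates increase and satisfy \eqref{eq:lip}, so they converge locally uniformly to a fixed point of $\cQ$. The limit is the order parameter of an equilibrium with empty seed, and it vanishes by Theorem~\ref{th:upper}. Thus $r\ge0$. By Lemma~\ref{lem:compare} the equilibrium is aligned, and Proposition~\ref{p:lower} applies with $F=\theta\cW$.
\qed
\vspace{5pt}

\noindent\emph{Proof of Theorem~\ref{th:instant}.}
Since $\cW=\R^d$, both limits are contained in Proposition~\ref{p:lower}. Let $\kappa>\kappa_*$. All fields are non-negative, and they exceed $\kappa r_*/2$ after a time $t_0$ that does not depend on the site. Fix $t>0$. For small $\eps$, Lemmas~\ref{lem:compare} and~\ref{lem:linear} give
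$$
\inf_yr_y(t)\ge\cT\big(\eps b(\cdot-t_0);U\big)(t)\ge\eps\,\Xi\big[b(\cdot-t_0)\big](t)-C\eps^2>0 .
$$
\qed

\section{Traveling fronts}
\label{s:front}

For $s\in\R^d$ and a function $\varphi$ on $\R$, set $J_s\varphi(t):=\sum_jJ(j)\,\varphi(t-s\cdot j)$. Functions on $[0,\infty)$ are extended by zero to $\R$.

\begin{lemma}
\label{lem:liouville}
Let $\kappa_c<\kappa<\kappa_*$ and let $s$ be admissible. If $\varphi=\cT(\kappa J_s\varphi;U)$ on $[0,\infty)$, then $\varphi\equiv0$.
\end{lemma}

\begin{proof}
Let $\lambda$ and $q=\lambda s$ be as in Lemma~\ref{lem:weights}. Set $\zeta:=e^{-\lambda t}\varphi\in H^1(\R)$ and $\zeta^j:=\zeta(\cdot-s\cdot j)$. With scalar products in $L^2(\R)$, Proposition~\ref{p:energy} reads
$$
\lambda D(\lambda)\|\zeta\|^2+(\beta-\lambda)\|\dot\zeta\|^2\le\kappa\sum_jJ(j)\,e^{-q\cdot j}\,(\zeta^j,\lambda\zeta+\dot\zeta).
$$
Here $(\zeta^j,\zeta)=\|\zeta\|^2-\frac12\|\zeta^j-\zeta\|^2$ is even in $j$, while $(\zeta^j,\dot\zeta)=(\zeta^j-\zeta,\dot\zeta)$ is odd. By \eqref{eq:young}, the right side is at most
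$$
\lambda\kappa\hJ(q)\|\zeta\|^2+\frac\kappa{2\lambda}\sum_jJ(j)\,(q\cdot j)\sinh(q\cdot j)\,\|\dot\zeta\|^2 .
$$
In view of \eqref{eq:weights}, $\zeta=0$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:front}.}
We first prove necessity. For $\kappa<\kappa_*$, the set $\{q/\lambda:(\lambda,q)\in\cK\}$ is a compact convex neighborhood of the origin. Its gauge is $c_*$ by \eqref{eq:speed2}, and its polar is $\cW$ by \eqref{eq:polar}. Hence $c_*(\omega)=\sup_{v\in\cW}v\cdot\omega$, and this also holds for $\kappa\ge\kappa_*$.

Suppose that an aligned front has speed $c<c_*(\omega)$. Choose $v$ in the interior of $\cW$ with $v\cdot\omega>c$, and let $y(t)$ be a site closest to $tv$. Then $t-\omega\cdot y(t)/c\to-\infty$, so $\mu^{y(t)}_t\to U$. This contradicts Proposition~\ref{p:lower}.

For sufficiency, let $\kappa<\kappa_*$ and assume first that $c>c_*(\omega)$, so that $s=\omega/c$ is admissible.
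\vspace{5pt}

\noindent\emph{Step 1.} For $\eps\in(0,1)$, we iterate the map $\varphi\mapsto\cT(\kappa J_s\varphi+\eps;U)$ starting from zero. The response from $U$ to a non-negative, non-decreasing field $\gamma$ is non-decreasing in time. Indeed, $U\preceq\mu_h$ and $\gamma\le\gamma(h+\cdot)$, so $\mu_t\preceq\mu_{t+h}$ by Lemma~\ref{lem:compare}. Hence the iterates are non-decreasing functions. They increase to a non-decreasing fixed point $\varphi^\eps$.

By Lemma~\ref{lem:relax}, $l:=\varphi^\eps(\infty)$ satisfies $l\ge A(g)$ for all $g\in[0,\kappa l+\eps]$. Thus $l>0$ and $l\ge A(\kappa l)$, and \eqref{eq:A} gives $l\ge r_*$. We choose $t_\eps$ with $\varphi^\eps(t_\eps)=r_*/2$. By \eqref{eq:lip} and Lemma~\ref{lem:liouville}, $\varphi^\eps\to0$ locally uniformly as $\eps\downarrow0$. Therefore $t_\eps\to\infty$.
\vspace{5pt}

\noindent\emph{Step 2.} Let $\mu^\eps$ be the flow with order parameter $\varphi^\eps$. These flows are aligned, and they are equicontinuous because their drifts are uniformly bounded. Along a subsequence, $\mu^\eps_{t_\eps+\tau}$ converges to a flow $\bar\mu_\tau$, locally uniformly in $\tau\in\R$. The limit is aligned, its order parameter $\varphi$ is non-decreasing, and $\varphi(0)=r_*/2$. By continuity, for every $\tau$ the flow $(\bar\mu_{\tau+t})_{t\ge0}$ is the response to $\kappa J_s\varphi(\tau+\cdot)$ from $\bar\mu_\tau$. Hence $\mu^y_t:=\bar\mu_{t-s\cdot y}$ is an equilibrium.

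By Lemma~\ref{lem:relax}, $\bar\mu_\tau\to\mu^{\kappa\varphi(\pm\infty)}$ as $\tau\to\pm\infty$. So both limits $\varphi(\pm\infty)$ solve $l=A(\kappa l)$. By \eqref{eq:A} they are $0$ and $r_*$, and we have constructed a front.
\vspace{5pt}

\noindent\emph{Step 3.} For $c=c_*(\omega)$, take the fronts just constructed with speeds $c_n\downarrow c$. Their order parameters are non-decreasing and equal $r_*/2$ at zero. The argument of Step~2 applies to this sequence and yields a front with speed $c$.
\qed

\appendix

\section{Existence of equilibria}
\label{app}

\noindent\emph{Proof of Lemma~\ref{lem:exist}.}
Equilibria correspond to the fixed points of
$$
z\mapsto\big(\cT(\kappa(Jz)_y;\mu^y_0)\big)_{y\in\Z^d}.
$$
Consider the families with $|z_y|\le1$ and Lipschitz constant at most $\nu+\kappa/\beta$. They form a convex set, which is compact for locally uniform convergence at each site. By \eqref{eq:lip} the map preserves this set, and it is continuous by Section~\ref{s:control}. The Schauder--Tychonoff theorem gives a fixed point.

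If the initial laws are aligned, the image of $z=0$ is real and non-negative. By Lemma~\ref{lem:compare}, the iterates increase. Their limit is a non-negative fixed point, and the corresponding equilibrium is aligned.

Finally, consider two equilibria with the same initial laws. At each site, realize the optimal states $X^y$ and $\tilde X^y$ in $\R$, with the same initial value and the same Brownian motion. The drifts are bounded, so
$$
\Delta:=\sup_{y,t}\ e^{-\beta t/2}\,\E|X^y_t-\tilde X^y_t|<\infty .
$$
The fields are bounded by $\kappa$ and differ by at most $\kappa\Delta e^{\beta t/2}$. Thus the running costs at $y$ satisfy
$$
\E\,|\ell_x(t,X^y_t)-\tilde\ell_x(t,\tilde X^y_t)|\le2\kappa\Delta e^{\beta t/2}.
$$
By \eqref{eq:rep}, the expected distance between the two controls is at most $(4\kappa/\beta)\Delta e^{\beta t/2}$. Integrating in time gives $\Delta\le(8\kappa/\beta^2)\Delta$. Hence $\Delta=0$ when $\kappa<\beta^2/8$.
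\qed

\end{document}
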